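\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:\ }}{\hfill$\Box$\par\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Logarithmic Width Is Necessary and Sufficient for He's Variance Formula in Deep ReLU Networks with Coupled Gaussian Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance formula behind He's initialization needs width linear in the depth $k$ when the weights are independent. We show that if the Gaussian neurons of a layer may be coupled, then the smallest possible width is $4\log k-6\log\log k+O(1)$.
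\end{abstract}

\section{Introduction}
We study a ReLU network without biases, with widths $n_0,\ldots,n_L$ and $n_L=1$. For an input $x\neq0$, put $f_0=x$ and
\begin{align*}
g_l=W_l^Tf_{l-1},\qquad f_l=\sigma(g_l)\quad(l\in[L-1]),\qquad f_L=W_L^Tf_{L-1},
\end{align*}
where $\sigma(t)=t_+$ and $W_l\in\RR^{n_{l-1}\times n_l}$. We call the columns $w_{l,j}$ of $W_l$ the neurons of layer $l$. The backward derivatives are $\delta_{k,p}=\partial f_L/\partial g_{k,p}$. Given scales $\beta_l>0$, let
\begin{align*}
S_k=\frac{\beta_k\norm{x}}{\sqrt{2\pi}}\prod_{l=1}^{k-1}\beta_l\sqrt{\frac{n_l}{2}},\qquad
\rho_k(x)=\frac{\E f_{k,p}}{S_k}\qquad(k\in[L-1]).
\end{align*}

The rules of \cite{glorot,he} choose $\beta_l$ so that $\var(f_{k,p})$ or $\var(\delta_{k,p})$ stays constant in $k$. Nguyen \cite{nguyen} justifies them for independent $\mathcal N(0,\beta_l^2)$ weights. That paper computes $\E f_{k,p}^2$ and $\var(\delta_{k,p})$ exactly, and proves
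\begin{align}\label{eq:var}
\left(\pi-(1+\epsilon)^2\right)S_k^2\le\var(f_{k,p})\le\left(\pi-(1-\epsilon)^2\right)S_k^2
\end{align}
when $n_1,\ldots,n_{k-1}$ are $\Omega(k/\epsilon)$. The two exact computations treat one neuron at a time. Independence inside a layer is needed only for $\E f_{k,p}$, which is also the only source of the width condition. This suggests the following class. A law of $(W_1,\ldots,W_L)$ is a \emph{Gaussian coupling} if
\begin{align*}
\text{every neuron $w_{l,j}$ has law $\mathcal N(0,\beta_l^2I)$ and is independent of $(W_1,\ldots,W_{l-1})$.}
\end{align*}
The exact formulas hold throughout this class, and \eqref{eq:var} is equivalent to $\rho_k(x)\ge1-\epsilon$ (Lemma \ref{lem:moments}). We determine how far the width condition can be relaxed by a coupling that does not know the input.

Earlier work gives the following picture.
\begin{enumerate}
\item For independent weights, the fluctuations of $\norm{f_l}$ are governed by $\sum_l1/n_l$ \cite{hr}. The computation of \cite{hjr} gives
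$\rho_k=\exp(-\frac58\sum_{l<k}n_l^{-1}+O(\sum_{l<k}n_l^{-2}))$, so linear width is necessary. Haar orthogonal layers improve only the constant \cite{dkr,ksk}. Tuning the scales $\beta_l$, as in \cite{ksk}, does not change $\rho_k$.
\item The dependence on depth can be removed by changing the law of the neurons. Orthogonal looks-linear weights \cite{balduzzi,bd} confine each neuron to a subspace and make the network linear. The method of \cite{mm} rescales each layer using data.
\item Couplings with Gaussian marginals reduce the variance of a single layer of random features \cite{orf,simplex}. We are not aware of a result in which they change the order of the width needed at depth $k$.
\end{enumerate}

\section{Main Results}
Below, $Z$ is a standard normal variable, logarithms are natural, and $C$ denotes absolute constants that may change between occurrences. With $\varphi$ the standard normal density and $a=\sqrt{n/2}$, define
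\begin{align}\label{eq:gamma}
\gamma_n=\E(Z-a)_+^2=\varphi(a)\int_0^\infty t^2e^{-at-t^2/2}\,dt=\left(\frac{4}{\sqrt\pi}+o(1)\right)n^{-3/2}e^{-n/4}.
\end{align}
We show that the best coupling loses $\gamma_n$ per layer, in place of $5/(8n)$. Let $n^*(k,\epsilon)$ be the least $n$ with the following property: for hidden widths $n$ and every input dimension, some Gaussian coupling satisfies \eqref{eq:var} at layer $k$ for all $x$.

\begin{theorem}\label{thm:main}
Let $2\le k\le L-1$ and $\epsilon\in(0,1/2]$.
\begin{enumerate}
\item Every Gaussian coupling satisfies $\rho_k(x)\le\prod_{l=1}^{k-1}(1-\gamma_{n_l})$ for all $x$.
\item There is a Gaussian coupling, depending on neither $x$ nor $k$, such that for all $x$,
\begin{align*}
\rho_k(x)\ge\prod_{l=1}^{k-1}(1-\gamma_{n_l})-\frac{C}{\min_{l\in[k-1]}n_l}.
\end{align*}
\item We have $n^*(k,\epsilon)=\Theta(\epsilon^{-1}+\log k)$. For fixed $\epsilon$ and $k\to\infty$,
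\begin{align*}
n^*(k,\epsilon)=4\log k-6\log\log k+O(1).
\end{align*}
\item Let all hidden widths equal a power of two $n\ge Ck/(\epsilon\log^4k)$. Then \eqref{eq:var} holds for all $x$ under a Gaussian coupling in which $W_1,\ldots,W_L$ are independent.
\end{enumerate}
\end{theorem}
The coupling in the second statement changes each i.i.d.\ Gaussian matrix by rank one, and only adjacent layers are dependent. The fourth statement shows that sublinear width is possible even without this dependence. We do not claim that it is sharp: the optimal width for fully independent layers remains open.

The proof needs three lemmas. The first records that the exact computations of \cite{nguyen} extend to Gaussian couplings. For independent weights, its martingale appears in \cite{hr}. We set $\sigma'(0)=1/\sqrt2$, a convention that matters only when an entire layer vanishes.

\begin{lemma}\label{lem:moments}
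Let $N_l=\norm{f_l}/\big(\norm{x}\prod_{i=1}^l\beta_i\sqrt{n_i/2}\big)$. Under every Gaussian coupling:
\begin{enumerate}
\item $(N_l^2)_{l<L}$ is a martingale of mean one, $\rho_k(x)=\E N_{k-1}\le1$, and $\var(f_{k,p})=(\pi-\rho_k(x)^2)S_k^2$.
\item $\E\delta_{k,p}=0$ and $\var(\delta_{k,p})=\frac{\beta_L^2}{2}\prod_{l=k+1}^{L-1}\frac{n_l\beta_l^2}{2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Given the earlier layers, $g_{l,j}$ has law $\mathcal N(0,\beta_l^2\norm{f_{l-1}}^2)$. The first two conditional moments of $f_{l,j}$ are therefore $\beta_l\norm{f_{l-1}}/\sqrt{2\pi}$ and $\beta_l^2\norm{f_{l-1}}^2/2$. All the claims follow.
\item Let $v_l=\partial f_l/\partial g_{k,p}$, so that $\E\norm{v_k}^2=1/2$. For $k<l<L$ we have $v_{l,j}=\sigma'(\inner{w_{l,j},f_{l-1}})\inner{w_{l,j},v_{l-1}}$. The neuron $w_{l,j}$ is symmetric and independent of $(f_{l-1},v_{l-1})$, and $\sigma'(t)^2+\sigma'(-t)^2=1$. Hence $\E v_{l,j}^2=\beta_l^2\E\norm{v_{l-1}}^2/2$. Conclude with $\delta_{k,p}=\inner{w_{L,1},v_{L-1}}$.
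\end{enumerate}
\end{proof}
In particular $\E(N_{k-1}-1)^2=2(1-\rho_k(x))$, so Theorem \ref{thm:main} also determines how well the feature norm can concentrate. By homogeneity, we assume from now on that $\norm{x}=1$ and $\beta_l^2=2/n_l$. Then $N_l=\norm{f_l}$.

The second lemma says that angles contract under any coupling. It is a finite-width form of the known contraction of the arc-cosine kernel \cite{cs,hdr}. Put $c_0=1/(3\pi^2)$.

\begin{lemma}\label{lem:angle}
\begin{enumerate}
\item Let $W$ have $n$ columns of law $\mathcal N(0,\frac2nI)$, with any joint law, and let $\Phi(u)=\sigma(W^Tu)$. For unit vectors $u,v$ at angle $\theta\in[0,\pi/2]$, there is $K\in[0,1]$ with
\begin{align*}
\E\norm{\Phi(u)-K\Phi(v)}^2\le\sin^2\theta-c_0\sin^3\theta.
\end{align*}
\item Let $\alpha\in(0,1]$ and $\eta\ge0$. If $y_0,y_1,\ldots\in[0,1]$ satisfy $y_{t+1}\le y_t-c_0y_t^{1+\alpha}+\eta$, then $y_t\le(1+\alpha c_0t)^{-1/\alpha}+t\eta$.
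\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Take $K=\E\inner{\Phi(u),\Phi(v)}$, which equals $(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ by \cite{cs}. The left side is $1-K^2=\sin^2\theta-(K-\cos\theta)(K+\cos\theta)$. Moreover, $K+\cos\theta\ge1/\pi$ and
\begin{align*}
K-\cos\theta=\frac1\pi\int_0^\theta t\sin t\,dt\ge\frac1\pi\int_0^\theta\sin^2t\cos t\,dt=\frac{\sin^3\theta}{3\pi}.
\end{align*}
\item The map $F(y)=y-c_0y^{1+\alpha}$ is increasing and $1$-Lipschitz on $[0,1]$. By induction, $y_t\le F^{\circ t}(1)+t\eta$. Now iterate $F(y)^{-\alpha}=y^{-\alpha}(1-c_0y^\alpha)^{-\alpha}\ge y^{-\alpha}+\alpha c_0$.
\end{enumerate}
\end{proof}

The third lemma couples normal variables so that their positive parts have almost constant norm. It uses the following theorem of Wang and Wang \cite{ww}: if $m\ge2$ and a law on $[0,s]$ has a nonincreasing density and mean at least $s/m$, then there are $m$ random variables, each with this law, whose sum is almost surely constant. Our treatment of the upper tail follows their solution of the associated convex minimization problem.

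\begin{lemma}\label{lem:mix}
For every $m\ge13$ there is a random vector $\xi\in\RR^m$ with standard normal coordinates such that $R=\norm{\sigma(\xi)}$ is almost surely positive and
\begin{align*}
\E\big(R-\sqrt{m/2}\big)^2\le m\big(\gamma_m+8e^{-m/2}\big),\qquad \E\big(R^2-m/2\big)^2\le8me^{-m/4}.
\end{align*}
\end{lemma}
\begin{proof}
Let $X=\sigma(Z)^2$. It has an atom of mass $1/2$ at zero and a decreasing density on $(0,\infty)$. For $y\ge0$ we have $\PP(X>y)\le\frac12e^{-y/2}$, and so
\begin{align}\label{eq:tails}
\E(X-y)_+\le e^{-y/2},\qquad \E(X-y)_+^2\le4e^{-y/2}.
\end{align}
Since $me^{1/2-m/4}<1$, the intermediate value theorem gives $s\in(m/2-1,m/2)$ with
\begin{align}\label{eq:s}
s+m\,\E(X-s)_+=m/2.
\end{align}
Then $m/2-s\le2me^{-m/4}$, and $q:=m\,\PP(X>s)<1/2$.

Restrict the law of $X$ to $[0,s]$, remove mass $q(m-1)/m$ from its atom, and divide by $1-q$. The result is a probability measure $\nu$. By \eqref{eq:s}, its mean is
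\begin{align*}
\frac{1}{1-q}\left(\frac12-\E(X-s)_+-\frac{sq}{m}\right)=\frac sm.
\end{align*}
For small $\eta>0$, spread the mass $\nu([0,\eta])$ uniformly over $[0,\eta]$. This produces a nonincreasing density and does not decrease the mean, so the theorem of \cite{ww} applies. Let $\eta\to0$ and take a weak limit of the joint laws on $[0,s]^m$. We obtain $m$ variables of law $\nu$ whose sum is $s$.

With probability $1-q$, let $X_1,\ldots,X_m$ be these variables. With probability $q$, choose one index uniformly, draw its value from the law of $X$ given $X>s$, and set the other values to zero. Each $X_j$ then has the law of $X$. Put $\xi_j=\sqrt{X_j}$ if $X_j>0$, and let $\xi_j$ be an independent copy of $-|Z|$ otherwise. The coordinates of $\xi$ are standard normal, and $R^2=\max(s,X_1,\ldots,X_m)$. Treating the events $R^2\le m/2$ and $R^2>m/2$ separately gives
\begin{align*}
\E\big(R-\sqrt{m/2}\big)^2&\le\frac{(m/2-s)^2}{m/2}+m\gamma_m\le8me^{-m/2}+m\gamma_m,\\
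\E\big(R^2-m/2\big)^2&\le(m/2-s)^2+m\,\E(X-m/2)_+^2\le4m^2e^{-m/2}+4me^{-m/4}.
\end{align*}
Here we used \eqref{eq:tails}. Since $me^{-m/4}\le1$, the proof is complete.
\end{proof}

Theorem \ref{thm:main} is a consequence of Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:indep} below. The short deduction is at the end.

\begin{theorem}[Lower Bounds on the Width]\label{thm:lower}
Every Gaussian coupling has the following properties.
\begin{enumerate}
\item Cost of depth: $\E N_l\le(1-\gamma_{n_l})\,\E N_{l-1}$ for all $x$ and $l\in[L-1]$.
\item Cost of the first layer: if $n_0\ge2n_1$, then some $x$ has $\rho_k(x)\le(1+\frac1{8n_1})^{-1/2}$ for all $k\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Write $n=n_l$ and condition on earlier layers with $f_{l-1}\ne0$. Then $Y=N_l^2/N_{l-1}^2$ equals $\frac2n\sum_j\sigma(\zeta_j)^2$, where each $\zeta_j$ is standard normal. Since $\E Y=1$,
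\begin{align}\label{eq:loss}
1-\E\sqrt Y=\tfrac12\,\E(\sqrt Y-1)^2.
\end{align}
The function $\psi(y)=(\sqrt y-1)_+^2$ is convex on $[0,\infty)$ and vanishes at zero, so it is superadditive. Thus \eqref{eq:loss} is at least $\frac12\E\psi(Y)\ge\frac n2\E\psi(\frac2n\sigma(Z)^2)=\gamma_n$.

\item Draw $x$ uniformly from the unit sphere, independently of $W_1$. Given $W_1$, let $P$ project onto an $n_1$-dimensional subspace containing its columns. Then $N_1=\norm{Px}N'$, where $N'$ depends only on $W_1$ and the direction of $Px$. These two factors are independent, so $\E N_1^2=1$ gives $\E N'^2=n_0/n_1$.

Let $\mu_n=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$ be the mean of a $\chi_n$ variable, so that $\E\norm{Px}=\mu_{n_1}/\mu_{n_0}$. Watson's inequality \cite{watson} gives $\mu_n^2\ge n-\frac12$. Since $\mu_n\mu_{n+1}=n$, also $\mu_n^2\le n^2/(n+\frac12)$. Hence
\begin{align*}
(\E N_1)^2\le\frac{\mu_{n_1}^2}{n_1}\cdot\frac{n_0}{\mu_{n_0}^2}\le\frac{2n_1}{2n_1+1}\cdot\frac{4n_1}{4n_1-1}\le\Big(1+\frac1{8n_1}\Big)^{-1}.
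\end{align*}
Some fixed $x$ obeys the same bound. By the first part, $\E N_l$ is nonincreasing in $l$.
\end{enumerate}
\end{proof}

Lemma \ref{lem:mix} attains the cost $\gamma_n$ for one known direction. To serve all inputs at once, we make each layer send its protected direction to that of the next layer. Lemma \ref{lem:angle} then draws every input towards this chain of directions. The early layers are coupled only in small blocks, which limits the loss while the input is still far from the chain.

\begin{theorem}[Optimal Coupling]\label{thm:upper}
Let $b_l=\lceil20\log(l+1)\rceil\ge14$. If $n_l\ge2b_l$, partition $[n_l]$ into blocks with sizes in $[b_l,2b_l)$. Otherwise use a single block. For $l\in[L-1]$, draw the following independently:
\begin{enumerate}
\item a matrix $G_l\in\RR^{n_{l-1}\times n_l}$ with i.i.d.\ standard normal entries;
\item a vector $\xi_l\in\RR^{n_l}$ whose blocks are independent and distributed as in Lemma \ref{lem:mix}.
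\end{enumerate}
Let $e_0$ be any unit vector and $e_l=\sigma(\xi_l)/\norm{\sigma(\xi_l)}$. (If $n_l<13$, take $\xi_l$ standard Gaussian and $e_l$ a fixed unit vector.) Let $W_L$ be an independent Gaussian neuron, and set
\begin{align}\label{eq:W}
W_l=\beta_l\left(e_{l-1}\xi_l^T+(I-e_{l-1}e_{l-1}^T)G_l\right),\qquad l\in[L-1].
\end{align}
This is a Gaussian coupling, and it satisfies the second statement of Theorem \ref{thm:main}.
\end{theorem}
\begin{proof}
Let $\mathcal G_l$ be generated by $(\xi_i,G_i)_{i\le l}$. Given $\mathcal G_{l-1}$, each column of \eqref{eq:W} has law $\mathcal N(0,\beta_l^2I)$. So we have a Gaussian coupling. Let $n_{\min}=\min_{l\in[k-1]}n_l$. We may assume $n_{\min}\ge13$, since the bound is otherwise trivial for $C\ge13$. Let $D_l=\norm{f_l/N_l-e_l}$, and let $\tau_l$ be the sine of the angle between $f_l$ and $e_l$. Set $D_l=\tau_l=0$ if $f_l=0$.
\begin{enumerate}
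\item \emph{The loss in one layer.} Fix $l\in[k-1]$ and condition on $\mathcal G_{l-1}$ with $f_{l-1}\ne0$. Write $n=n_l$, $b=b_l$, $\xi=\xi_l$, $e=e_{l-1}$, $u=f_{l-1}/N_{l-1}$ and $D=D_{l-1}$. Then
\begin{align*}
Y=\frac{N_l^2}{N_{l-1}^2}=\frac2n\norm{\sigma(\zeta)}^2,\qquad \zeta=\inner{u,e}\xi+G_l^T(u-\inner{u,e}e).
\end{align*}
The blocks of $\zeta$ are independent. Each $\zeta_j$ is standard normal, and $\zeta_j-\xi_j=\inner{w_{l,j},u-e}/\beta_l$ has law $\mathcal N(0,D^2)$. We claim that
\begin{align}\label{eq:onelayer}
1-\E\sqrt Y\le\gamma_n+\frac Cn\left(\gamma_n+e^{-b/4}+b^2D^2\right).
\end{align}

Suppose first that $n<2b$. We have $|\norm{\sigma(\zeta)}-\norm{\sigma(\xi)}|\le\norm{\zeta-\xi}$ and $\E\norm{\zeta-\xi}^2=nD^2$. By \eqref{eq:loss}, Lemma \ref{lem:mix} and the triangle inequality in $L^2$,
\begin{align*}
1-\E\sqrt Y\le\Big(\sqrt{\gamma_n+8e^{-n/2}}+D\Big)^2\le\Big(1+\frac1n\Big)\big(\gamma_n+8e^{-n/2}\big)+(n+1)D^2.
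\end{align*}
This gives \eqref{eq:onelayer}, because $n+1\le8b^2/n$ and, by \eqref{eq:gamma}, $e^{-n/2}\le C\gamma_n/n$.

Suppose now that $n\ge2b$. We have $|\sigma(\zeta_j)^2-\sigma(\xi_j)^2|\le|\zeta_j-\xi_j|(|\zeta_j|+|\xi_j|)$. By Cauchy--Schwarz, the right side has $L^2$ norm at most $2\sqrt3D$. For a block $B$ of size $m$, Lemma \ref{lem:mix} thus gives
\begin{align*}
\var\big(\norm{\sigma(\zeta_B)}^2\big)\le16me^{-m/4}+24m^2D^2\le m\big(16e^{-b/4}+48bD^2\big).
\end{align*}
Summing over the blocks yields $\var(Y)\le\frac Cn(e^{-b/4}+bD^2)$. Now \eqref{eq:onelayer} follows from \eqref{eq:loss} and $(\sqrt Y-1)^2\le(Y-1)^2$.

\item \emph{Every input approaches the chain.} Let $1\le l\le k-2$. The vectors $f_l$ and $e_l$ are nonnegative, so their angle is at most $\pi/2$ and $D_l^2\le2\tau_l^2$. Also, $\sigma(W_{l+1}^Te_l)$ is a multiple of $e_{l+1}$. Put $y_l=\E\,\dist(f_l,\RR e_l)^2=\E[N_l^2\tau_l^2]\le1$. Lemma \ref{lem:angle}, applied conditionally on $\mathcal G_l$, gives
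\begin{align*}
y_{l+1}\le y_l-c_0\E[N_l^2\tau_l^3]\le y_l-c_0y_l^{3/2}.
\end{align*}
The last step is Jensen's inequality for the probability measure $N_l^2\,d\PP$. The second part of Lemma \ref{lem:angle} gives $y_l\le C/l^2$. Telescoping the first inequality then shows that $\sum_{i=l}^{k-2}\E[N_i^2\tau_i^3]\le C/l^2$.

Since $\E[N_lD_l^2]\le2(\E[N_l^2\tau_l^3])^{1/2}$, Cauchy--Schwarz gives, for every $t\ge0$,
\begin{align*}
\sum_{2^t\le l<2^{t+1},\ l\le k-2}\E[N_lD_l^2]\le C\,2^{t/2}\,2^{-t}.
\end{align*}
On this range $b_{l+1}\le C(t+1)$. Summing over $t$ and using $N_0D_0^2\le4$, we obtain
\begin{align}\label{eq:sum}
\sum_{l=1}^{k-1}b_l^2\,\E[N_{l-1}D_{l-1}^2]\le C.
\end{align}

\item \emph{Summing the losses.} Let $r_l=\E N_l\le1$. Multiply \eqref{eq:onelayer} by $N_{l-1}$ and take expectations:
\begin{align*}
r_l\ge(1-\gamma_{n_l})r_{l-1}-\frac C{n_{\min}}\left(\gamma_{n_l}r_{l-1}+(l+1)^{-5}+b_l^2\,\E[N_{l-1}D_{l-1}^2]\right).
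\end{align*}
Theorem \ref{thm:lower} gives $\gamma_{n_l}r_{l-1}\le r_{l-1}-r_l$. Together with \eqref{eq:sum}, this shows that the last bracket sums to at most $C$ over $l\in[k-1]$. Iterating from $r_0=1$ proves the bound on $\rho_k(x)=r_{k-1}$.
\end{enumerate}
\end{proof}

With independent layers, a layer cannot be told which direction to protect. We use a fixed chain of subspaces instead. Each layer is almost norm preserving on these subspaces and maps each of them into the next. The chain has length of order $\log n$. Contraction along it leaves only a fraction $O(\log^{-2}n)$ of the squared norm outside the last subspace. The construction combines orthogonal Gaussian features \cite{orf} with antipodal pairs of neurons \cite{crelu}. The flow of energy between scales resembles that in the scattering transform \cite{mallat}.

\begin{theorem}[Independent Layers]\label{thm:indep}
Let all hidden widths equal $n=2^r$, where $r\ge16$. There is a Gaussian coupling with independent layers such that for all $x$ and $k\ge2$,
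\begin{align*}
\rho_k(x)^{-2}\le\E N_{k-1}^4\le\exp\left(\frac Cn+\frac{Ck}{n\log^4n}\right).
\end{align*}
\end{theorem}
\begin{proof}
The first inequality is H\"older's inequality $1=\E N^2\le(\E N)^{2/3}(\E N^4)^{1/3}$ for $N=N_{k-1}$. For the second, let $W_1$ and $W_L$ have i.i.d.\ entries, and let the other layers be independent copies of the matrix $W$ defined next.
\begin{enumerate}
\item \emph{The layer.} Let $V_i\subset\RR^n$ consist of the vectors that are constant on each of $2^i$ consecutive intervals of equal length. Define $U_i\subset\RR^{n/2}$ in the same way. Put $a=\lceil3r/4\rceil$ and decompose $\RR^n=\bigoplus_{i=a}^{r-1}A_i$ and $\RR^{n/2}=\bigoplus_{i=a}^{r-1}B_i$, where
\begin{align*}
&A_a=V_a,\qquad A_i=V_i\cap V_{i-1}^\perp\quad(a<i\le r-2),\qquad A_{r-1}=V_{r-2}^\perp,\\
&B_a=U_a,\qquad B_i=U_i\cap U_{i-1}^\perp\quad(a<i\le r-1).
\end{align*}
Let $d_i=\dim A_i$ and $m_i=\dim B_i$. Then $d_i=m_i\ge2^a\ge n^{3/4}$ for $i\le r-2$, while $d_{r-1}=3n/4$ and $m_{r-1}=n/4$.

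The space $B_i$ has an orthonormal basis $(h_{i,j})_{j\le m_i}$, consisting of normalized indicators for $i=a$ and of Haar wavelets for $i>a$. The supports of these vectors partition $[n/2]$ and refine the $2^a$ intervals of $U_a$. Their nonzero entries are $\pm\sqrt{2m_i/n}$.

Independently for each $i$, take a uniformly random orthonormal system of $m_i$ vectors in $A_i$ and multiply its vectors by independent $\chi_{d_i}$ variables. Call the resulting vectors $z_{i,j}$. Each is standard Gaussian in $A_i$. Set
\begin{align*}
M=\sum_{i=a}^{r-1}\frac1{\sqrt{m_i}}\sum_{j=1}^{m_i}z_{i,j}h_{i,j}^T,\qquad W=[M,\,-M],\qquad\Phi(u)=\sigma(W^Tu).
\end{align*}
Column $p$ of $M$ is $\sqrt{2/n}\,\omega_p$, where $\omega_p=\sum_i\pm z_{i,j(i,p)}$ is standard Gaussian in $\RR^n$. So we have a Gaussian coupling. For $a\le i\le r-2$ we have $M^TV_i\subset U_i$, and therefore $\Phi(V_i)\subset V_{i+1}$.

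\item \emph{The norm.} Let $u_i$ be the component of $u$ in $A_i$. Then
\begin{align*}
\norm{\Phi(u)}^2=\norm{M^Tu}^2=\sum_i\frac1{m_i}\sum_j\inner{z_{i,j},u_i}^2.
\end{align*}
Two distinct coordinates of a uniform unit vector in $\RR^d$ have mixed moment $\E[v_1^2v_2^2]=1/(d(d+2))$. So for fixed $i$, the variables $\inner{z_{i,j},u_i}^2$ have variance $2\norm{u_i}^4$ and pairwise covariance $-2\norm{u_i}^4/(d_i+2)$. The $i$-th term above thus has variance $\frac{2(d_i+3-m_i)}{m_i(d_i+2)}\norm{u_i}^4$. These terms are independent, so
\begin{align}\label{eq:fourth}
\E\norm{\Phi(u)}^4\le(1+6n^{-3/2})\norm u^4+\frac8n\dist(u,V_{r-2})^4.
\end{align}

\item \emph{The angle.} We show that for unit vectors $u,v$ and $K\in[0,1]$,
\begin{align}\label{eq:conc}
\var\big(\norm{\Phi(u)-K\Phi(v)}^2\big)\le C2^{-a/2}\le Cn^{-3/8}.
\end{align}
The variable in question is $\frac2n\sum_pH(\omega_p)$, where $H(\omega)=\sum_\pm(\sigma(\pm\inner{\omega,u})-K\sigma(\pm\inner{\omega,v}))^2$. Let $P$ project onto the span of $u,v$. Then $\E H(\omega_p)^2\le C$, and
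\begin{align*}
|H(\omega)-H(\omega')|\le C\norm{P(\omega-\omega')}\left(\norm{P\omega}+\norm{P\omega'}\right).
\end{align*}
Suppose that $p,p'$ lie in different intervals of $U_a$, so that $j(i,p)\ne j(i,p')$ for every $i$. Take independent standard Gaussian vectors $z_i,z_i'\in A_i$. Let $\tilde z_i$ be the projection of $z_i'$ onto $z_i^\perp$, rescaled to length $\norm{z_i'}$. We may realize $(\omega_p,\omega_{p'})$ as $(\sum_iz_i,\sum_i\tilde z_i)$. The standard Gaussian vector $\omega'=\sum_iz_i'$ is then independent of $\omega_p$.

The difference $\tilde z_i-z_i'$ is rotation invariant in $A_i$. Its length is at most $\sqrt2\,|\inner{z_i',z_i}|/\norm{z_i}$, which is distributed as $\sqrt2|Z|$. Hence $\E\norm{P(\tilde z_i-z_i')}^4\le C/d_i^2$, and
\begin{align*}
\big(\E\norm{P(\omega_{p'}-\omega')}^4\big)^{1/4}\le C\sum_id_i^{-1/2}\le C2^{-a/2}.
\end{align*}
The covariance of $H(\omega_p)$ with $H(\omega_{p'})$ equals its covariance with $H(\omega_{p'})-H(\omega')$. By H\"older's inequality, this is at most $C2^{-a/2}$. The remaining pairs $(p,p')$ form a fraction $2^{-a}$ of all pairs and have covariance at most $C$. This proves \eqref{eq:conc}.

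Now let $a\le i\le r-2$ and $\tau=\dist(u,V_i)$. Choose a unit vector $v\in V_i$ at angle $\arcsin\tau$ from $u$. Since $\Phi(v)\in V_{i+1}$, Lemma \ref{lem:angle} and \eqref{eq:conc} give
\begin{align}\label{eq:step}
\E\,\dist(\Phi(u),V_{i+1})^4\le(\tau^2-c_0\tau^3)^2+Cn^{-3/8}\le\tau^4-c_0\tau^5+Cn^{-3/8}.
\end{align}

\item \emph{Iteration.} Let $Q_l=\E N_l^4$. We have $Q_1=1+5/n$, and $Q_l$ is nondecreasing by Lemma \ref{lem:moments}. Fix $1\le l\le k-2$, put $T=\min(l-1,r-2-a)$, and define
\begin{align*}
y_t=Q_l^{-1}\,\E\,\dist(f_{l-T+t},V_{a+t})^4\in[0,1],\qquad0\le t\le T.
\end{align*}
Apply \eqref{eq:step} conditionally on the earlier layers, and use H\"older's inequality in the form $\E[N^4\tau^5]\ge(\E[N^4\tau^4])^{5/4}(\E N^4)^{-1/4}$. This gives $y_{t+1}\le y_t-c_0y_t^{5/4}+Cn^{-3/8}$ for $t<T$. Since $r-2-a\ge r/16$, Lemma \ref{lem:angle} yields
\begin{align*}
y_T\le C(T+1)^{-4}+Crn^{-3/8}\le C(l^{-4}+r^{-4}).
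\end{align*}
As $V_{a+T}\subset V_{r-2}$, \eqref{eq:fourth} now gives $Q_{l+1}\le Q_l\left(1+\frac Cn(l^{-4}+r^{-4})\right)$. Multiplying over $l$ completes the proof.
\end{enumerate}
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}:}
The first two statements follow from Theorems \ref{thm:lower} and \ref{thm:upper}. For the third, recall that \eqref{eq:var} means $\rho_k(x)\ge1-\epsilon$. By Theorem \ref{thm:lower}, width $n$ can achieve this for all inputs and input dimensions only if
\begin{align*}
(k-1)\gamma_n\le\log\frac1{1-\epsilon}\qquad\text{and}\qquad n\ge\frac1{48\epsilon}.
\end{align*}
Here we used $(1-\epsilon)^{-2}\le1+6\epsilon$. By Theorem \ref{thm:upper}, it suffices that $k\gamma_n\le\epsilon/2$ and $n\ge C/\epsilon$. Both estimates of $n^*(k,\epsilon)$ now follow from \eqref{eq:gamma}, which gives $\log(1/\gamma_n)=\frac n4+\frac32\log n+O(1)$.

For the fourth statement, note that $\log^4k\le C\sqrt k$. With a large enough constant, the hypothesis therefore implies $n\ge2^{16}$ and $\log n\ge\frac12\log k$, and it makes each term of the exponent in Theorem \ref{thm:indep} at most $\epsilon$. Hence $\rho_k(x)\ge e^{-\epsilon}\ge1-\epsilon$.\hfill$\Box$

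\end{document}
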